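# Sub-optimal local minima outweigh global minima below order N log N / log log N weights

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Soudry and Hoffer (2017) studied a network with one hidden layer of piecewise linear units, fitted to $N$ Gaussian inputs of dimension $d_0$. They showed that the regions of weight space containing sub-optimal differentiable local minima have exponentially less angular volume than those containing global minima, once there are more than $N\log^4N$ weights. Their experiments suggest that about $N$ weights might be enough.

**Results:** We show that no constant multiple of $N$ is enough, and we find the exact order required. Let $N^{1/2+\eta}\le d_0\le N^{1-\eta}$. For every binary labeling with at least a fraction $p$ of ones, the volume ratio has a sharp threshold at $\alpha N\log(N/d_0)/\log\log N$ weights, where $p/8-o(1)\le\alpha\le2+o(1)$. Above the threshold, global minima dominate exponentially. Between $N$ weights and the threshold the comparison is reversed: local minima with constant classification error have $e^{\Omega(N\log N)}$ times the volume of the global minima.

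## 1 Introduction

**Motivation.** One proposed explanation for the low training error of neural networks is that poor local minima are rare. Soudry and Hoffer [16] made this precise for a network with $d_0$ inputs and $d_1$ hidden units. They divided weight space into the regions on which the loss is differentiable, and measured each region by the probability that Gaussian weights fall in it. They then compared the regions containing a Differentiable Local Minimum (DLM) of high error with those containing a global minimum. The ratio of the two volumes vanishes exponentially when $d_0d_1$ asymptotically exceeds $N\log^4N$.

It is natural to suspect that the logarithms come only from the proof. Global minima already exist with $O(N)$ weights, and the experiments in [16] reach nearly zero classification error with $d_0d_1\approx N$. We ask how far the over-parameterization can be reduced before the conclusion fails.

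**Main contributions.** We keep the model and the notion of volume of [16], and assume the following.

**Assumption 1.** The inputs are independent standard normal vectors.

**Assumption 2.** $N\to\infty$, while $p\in(0,1]$, $\eta>0$, the error level $\epsilon\in(0,1)$ and the activation function are fixed.

**Assumption 3.** $N^{1/2+\eta}\le d_0\le N^{1-\eta}$.

**Assumption 4.** The labels are in $\{0,1\}$, and at least $pN$ of them equal 1.

Our main result, Theorem 9, gives a critical width $d_1^c$ with
$$\left(\frac p8-o(1)\right)\frac{N\log(N/d_0)}{\log\log N}\ \le\ d_0d_1^c\ \le\ (2+o(1))\frac{N\log(N/d_0)}{\log\log N}.\tag{1.1}$$
For any fixed $\delta\in(0,1)$, the volume ratio is exponentially small when $d_1\ge(1+\delta)d_1^c$. It is exponentially large when $N/d_0\le d_1\le(1-\delta)d_1^c$, provided $\epsilon$ is below a positive constant. For ReLU units this constant can be taken to be $p/2$.

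Thus the factor $\log^4N$ can be reduced to order $\log N/\log\log N$, and no further. The obstruction applies to every labeling allowed by Assumption 4, including linearly separable ones.

**Plausibility of assumptions.** Assumption 1 and the lower bound on $d_0$ come from [16]. The upper bound on $d_0$ leaves out only the case $d_0=N^{1-o(1)}$. Some condition like Assumption 4 is necessary, since with all labels zero the zero output is a global minimum in every region. The labels may depend on the inputs in any way.

**Previous work.** Sub-optimal local minima can be constructed by making all units act linearly on the data [6, 19]. Those constructions establish existence and do not compare volumes.

Karhadkar et al. [8] showed that the Jacobian has full rank for most binary activation matrices once $d_0d_1\ge N$ and $d_1$ is at least logarithmic. They also gave volume bounds under conditions on the data. Montanari and Zhong [12] proved full rank at random weights, with $N\,\mathrm{polylog}\,N$ parameters. Full rank excludes sub-optimal DLMs from a region, but it does not place a global minimum there, so these results do not control the ratio.

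Matena and Raffel [10] tested numerically whether a random region contains a good solution. Kim and Pilanci [9] proved approximation guarantees for randomly sampled activation patterns in the regularized problem with $N\asymp d_0$. To our knowledge, no earlier work shows that the conclusion of [16] needs a super-linear number of weights.

## 2 Preliminaries and notation

**Model.** The inputs $x_1,\dots,x_N$ are the columns of $X\in\mathbb R^{d_0\times N}$, and $y\in\{0,1\}^N$ holds the labels. The weights are $W\in\mathbb R^{d_1\times d_0}$, with rows $w_i^\top$, and $z\in\mathbb R^{d_1}$. There are no biases. The activation is $f(u)=ua(u)$, where $a(u)=1$ for $u>0$ and $a(u)=\rho$ for $u\le0$, with $\rho\ne1$. The residual and the mean square error are
$$e=y-f(WX)^\top z,\qquad \mathrm{MSE}=\|e\|^2/N.$$
The network predicts 1 when its output exceeds $1/2$. The fraction of wrong predictions is denoted MCE.

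**Additional notation.** We write $\gamma$ for standard Gaussian measure, $A_S$ for the columns of $A$ indexed by $S$, and
$$\kappa=\frac N{d_0},\qquad \Lambda=N\log\kappa,\qquad \Psi(d_1)=\tfrac12d_0d_1\log\log N.$$
By Assumption 3, $N^\eta\le\kappa\le N^{1/2-\eta}$, so $\Lambda=\Theta(N\log N)$. "With high probability" (w.h.p.) means with probability $1-o(1)$ over $X$. All $o(\cdot)$ terms are uniform in $y$ and $d_1$.

## 3 Basic properties of differentiable local minima

**Differentiable regions of the MSE.**

**Definition 1.** A *cell* of $X$ is a connected component of $\{w: w^\top x_n\ne0\text{ for all }n\}$. A *region* is a product of $d_1$ cells. The matrix $A=a(WX)$ is constant on a region, and the region's *feature space* is
$$\mathcal F(A)=\Big\{\Big(\sum_iA_{in}u_i^\top x_n\Big)_{n\le N}:\ u_i\in\mathbb R^{d_0}\Big\}\subset\mathbb R^N.$$
A DLM is a local minimum $(W,z)$ of the MSE with $W$ in a region.

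In the notation of [16], $\mathcal F(A)$ is the row space of the Khatri–Rao product $A\circ X$. It contains every output that the network can produce within the region.

**Lemma 2.** *(a) At a DLM, $e\perp\mathcal F(A)$.*

*(b) If the rows that occur at least twice in $A$ already generate $\mathcal F(A)$, then for every $y$ the region contains a DLM. Its output is the orthogonal projection of $y$ onto $\mathcal F(A)$.*

Part (a) is [16, Lemma 2]. Part (b) uses the decomposition of a gated linear unit into two ordinary units, as in [11].

**Angular volume.**

**Definition 3.** The *angular volume* $\mathcal V(\mathcal R)$ of a union of regions is the probability that a standard Gaussian matrix $W$ lies in $\mathcal R$.

## 4 Main results

**Definition 4.** $\mathcal L_\epsilon$ is the union of the regions containing a DLM with $\mathrm{MCE}>\epsilon$. $\mathcal G$ is the union of the regions containing a global minimum with $e=0$.

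Assumptions 1–4 are in force throughout. Each theorem holds w.h.p., simultaneously for all allowed labelings and all widths in the stated range.

**Angular volume of sub-optimal DLMs.** We prove an upper bound in appendix section B and a lower bound in section C.

**Theorem 5.** *For $d_1\ge2\kappa$,*
$$\log\mathcal V(\mathcal L_\epsilon)\le-(1-o(1))\,(1-\kappa/d_1)\,\Psi(d_1).$$

*Proof idea:* As in [16], high error forces $A$ to have low rank on a set of at least $\epsilon N$ samples. Most units are then confined to a few cells of those samples, and each such cell has measure at most $(\log N)^{-(1/2-o(1))d_0}$.

**Theorem 6.** *There is $\epsilon_0=\epsilon_0(p,\rho)>0$ such that, for $\epsilon<\epsilon_0$ and $d_1\ge\kappa$,*
$$\log\mathcal V(\mathcal L_\epsilon)\ge-(1+o(1))\Psi(d_1)-o(\Lambda).$$
*If $\rho=0$, one may take $\epsilon_0=p/2$.*

*Proof idea:* We make all units agree outside a thin slab containing $o(N)$ samples. A further arrangement of only $o(\kappa)$ units fits the samples in the slab exactly, and this guarantees that the region contains a DLM.

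**Angular volume of global minima.** Sections D and E show that $-\log\mathcal V(\mathcal G)$ has order $\Lambda$ in the range that matters.

**Theorem 7.** *For $d_1\ge3\kappa$, we have $\log\mathcal V(\mathcal G)\ge-(1+o(1))\Lambda$.*

**Theorem 8.** *Let $\mathcal G^+\supset\mathcal G$ be the union of the regions in which some network outputs exactly 1 on at least $pN$ samples. For $d_1\le\kappa\log N$,*
$$\log\mathcal V(\mathcal G^+)\le-(p/16-o(1))\Lambda.$$

*Proof idea:* Within its cell, a unit can turn by an angle of only about $1/\kappa$. Such small corrections can still matter if nearly dependent units have large output weights that cancel. We first show that having many such units is exponentially unlikely. Otherwise, any interpolating network can be approximately reconstructed from about $3pN/4$ samples and $O(d_1^2)$ real parameters. Each remaining positive sample agrees with the reconstruction with probability at most $\kappa^{-1/4+o(1)}$. No bound on $z$ is needed.

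**Main result: angular volume ratio.** Up to constant factors in the exponent, a global minimum costs $\Lambda$ and a sub-optimal DLM costs $\Psi(d_1)+o(\Lambda)$. The threshold is where these costs cross (section F).

**Theorem 9.** *There is a width $d_1^c=d_1^c(X,y)$, not depending on $\epsilon$ and satisfying (1.1), such that for each fixed $\delta\in(0,1)$ the following hold.*

*(a) If $\epsilon<\epsilon_0$ and $\kappa\le d_1\le(1-\delta)d_1^c$, then*
$$\mathcal V(\mathcal L_\epsilon)\ \ge\ \exp\Big(\frac{\delta p}{20}N\log\frac N{d_0}\Big)\,\mathcal V(\mathcal G).$$

*(b) If $d_1\ge(1+\delta)d_1^c$, then*
$$\mathcal V(\mathcal L_\epsilon)\ \le\ \exp\Big(-\frac\delta5d_0d_1\log\log N\Big)\,\mathcal V(\mathcal G).$$

## 5 Discussion

**Convergence of training.** Theorem 9 concerns volumes and does not say that gradient methods fail below the threshold. It shows that the volume ratio cannot explain their success when $d_0d_1=CN$ with $C\ge1$ fixed and $N$ large, because there the ratio favors sub-optimal minima.

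**Related definitions.** We require $e=0$ at a global minimum, as in the text of [16, Section 4]. A footnote there defines $\mathcal G$ through DLMs with $\mathrm{MCE}=0$, which also admits minima of positive loss. Theorem 9(b) holds a fortiori for that larger set, but we do not claim part (a) for it.

The better bound on $\mathcal V(\mathcal G)$ under the optional teacher assumption of [16] does not conflict with Theorem 8. A bias-free teacher independent of $X$ outputs exactly 1 with probability zero.

**Extensions.** We have not determined the constant in (1.1), or whether it converges for natural label distributions. The ranges $d_0\le\sqrt N$ and $d_0=N^{1-o(1)}$ are also not covered.

---

# Supplementary information – Appendix

Part I proves the results stated above, using lemmas whose proofs are in Part II. We abbreviate $d=d_0$ and $m=d_1$, and always take $N$ sufficiently large.

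## Extended preliminaries

The standard basis of $\mathbb R^d$ is $b_1,\dots,b_d$, and $x_{jn}=b_j^\top x_n$. The standard normal density and distribution function are $\phi$ and $\Phi$. A *trace* of a class of sets on a finite set is the intersection of that set with a member of the class.

**Fact 10 (Counting).**

(a) On $n>d$ points of $\mathbb R^d$, open half-spaces through the origin have at most $(en/d)^d$ traces, and affine ones have at most $(en/(d+1))^{d+1}$. In particular, $X$ has at most $(e\kappa)^d$ cells [1, 2].

(b) A subspace of dimension $r$ contains at most $2^r$ vectors with entries in $\{\rho,1\}$, because some $r$ coordinates determine the rest [13].

(c) If $n\ge k\ge2$, then $n$ polynomials of degree at most $\Delta$ in $k$ real variables take at most $(50\Delta n/k)^k$ sign vectors in $\{-,0,+\}^n$ [14].

**Fact 11 (Uniform convergence [1, 17]).** Suppose a class of sets has at most $\tau$ traces on any $2N$ points.

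(a) If $N\delta^2\ge2$, the probability that some member has sample frequency more than $\delta$ away from its measure is at most $4\tau e^{-N\delta^2/8}$.

(b) If $N\delta\ge8$, the probability that some member of measure greater than $\delta$ contains no sample is at most $2\tau2^{-N\delta/2}$.

Consider sets given by a fixed Boolean formula in $O(\sqrt\kappa)$ half-spaces. By Fact 10(a) they have $\log\tau=o(N)$. Hence, w.h.p., their frequencies and measures differ by $o(1)$ uniformly.

**Fact 12 (Gaussian estimates [18]).**

(a) If $J$ unit vectors $u_j$ are pairwise at least $\zeta$ apart, then $\gamma\{x:u_j^\top x>0\ \forall j\}\le\exp(-c\zeta^2\log J)$ for an absolute constant $c>0$. This is Sudakov's minoration combined with concentration of the maximum.

(b) For $k\le d$, all singular values of a $k\times d$ standard Gaussian matrix are within $2\sqrt k$ of $\sqrt d$ with probability at least $1-2e^{-k/2}$.

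**Fact 13 (Restricted invertibility [15, Theorem 2]).** Let $Y\in\mathbb R^{m\times m_0}$ have orthonormal columns, and let $0<\delta<1$. There is $I\subset[m]$ with $|I|\ge\lfloor(1-\delta)^2m_0\rfloor$ such that $\|Y^\top c\|\ge\delta\sqrt{m_0/m}\,\|c\|$ for all $c$ supported on $I$.

# Part I. Proofs of the main results

## A. Minima within a region: Proof of Lemma 2

(a) Put $g_i=\sum_ne_nA_{in}x_n$. We must show that $g_i=0$ for each $i$. If $z_i\ne0$, this is stationarity in $w_i$. If $z_i=0$, a small change in $w_i$ leaves the loss unchanged and therefore gives another local minimum. Stationarity in $z_i$ then gives $w^\top g_i=0$ for an open set of $w$, so $g_i=0$.

(b) A cell is a nonempty open cone, so every $u\in\mathbb R^d$ is a difference of two of its points. Two units in the same cell, with output weights $1$ and $-1$, can therefore produce $(A_{in}u^\top x_n)_n$ for any $u$. Hence every vector of $\mathcal F(A)$ is an output, however the remaining units are set. Weights that produce the projection of $y$ minimize the MSE over the open set (region)$\,\times\,\mathbb R^m$, so they form a DLM. ∎

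## B. Sub-optimal minima, upper bound: Proof of Theorem 5

We use two lemmas. The first is a version of [16, Lemma 14].

**Lemma 14.** *Almost surely, for every $A$ and every $e\perp\mathcal F(A)$ with support $S$, we have $d\cdot\operatorname{rank}(A_S)\le|S|$.*

**Lemma 15.** *There is $C=C(\epsilon,\eta)$ such that, w.h.p., for every $S$ with $|S|\ge\epsilon N$, each cell of $X_S$ has Gaussian measure at most $q_0=\sqrt\kappa\,(C/\sqrt{\log N})^{d-1}$.*

Let $k=\lfloor\kappa\rfloor$, and let $W\in\mathcal L_\epsilon$. A misclassified sample has nonzero residual. By Lemmas 2(a) and 14, there is thus a set $S$ with $|S|>\epsilon N$ such that some $k$ rows of $A_S$ span all the others.

Fix $S$ and the indices of these rows, which can be done in at most $2^{N+m}$ ways. Condition on the corresponding $k$ units. By Fact 10(b), each other unit must lie in one of at most $2^k$ cells of $X_S$. Therefore
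$$\mathcal V(\mathcal L_\epsilon)\le2^{N+m}(2^kq_0)^{m-k}.$$
Since $k\le d$, we have $\log(2^kq_0)=-(\frac12-o(1))d\log\log N$. Since $m\ge2\kappa$, we have $N+m\le2(m-k)d$, so the first factor is negligible. ∎

## C. Construction of sub-optimal minima: Proof of Theorem 6

The construction cuts sorted samples into groups of size $d$, as in the interpolation scheme of [10]. We apply this idea in many planes at once, so that all units stay close to one direction.

**Step 1: a thin set of samples.** Set
$$t=\frac1{\log\log N},\qquad J=\lfloor\sqrt\kappa\rfloor,\qquad \omega=\frac t{\sqrt{\log J}}.$$
The index $j$ ranges over $\{3,\dots,J+2\}$. Let $r_{jn}=x_{1n}/x_{jn}$, let $T=\{n:\min_j|r_{jn}|<\omega\}$, and let $S=[N]\setminus T$. The following hold w.h.p.:

1. For all $n$, $\|x_n\|\le2\sqrt d$ and $\sqrt{\log J}\le\max_j|x_{jn}|\le2\sqrt{\log N}$.
2. All $|x_{1n}|$ and $|x_{jn}|$ are at least $N^{-2}$.
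3. For each $j$, the numbers $r_{j1},\dots,r_{jN},\omega,-\omega$ are pairwise at least $N^{-4}$ apart.

Each is a union bound. The lower bound in item 1 fails for a given $n$ with probability $\exp(-J^{1/2-o(1)})$. Items 2 and 3 use that the normal and Cauchy densities are bounded.

By item 1, $|x_{1n}|\ge t$ on $S$ and $|x_{1n}|=O(t)$ on $T$. In particular, $|T|=O(tN)$ w.h.p.

**Step 2: special units.** Let $T_j$ consist of the samples for which $j$ is the first index with $|r_{jn}|<\omega$. For each $j$, choose at most $|T_j|/d+2$ cut points $\xi\in[-\omega,\omega]$, including both endpoints, so that at most $d$ ratios $r_{jn}$ with $n\in T_j$ lie between consecutive cuts. By item 3, we can keep every cut at least $N^{-4}/2$ away from all of $r_{j1},\dots,r_{jN}$.

The special vectors are $b_1$ and all the vectors $b_1-\xi b_j$. Their number is
$$K\le|T|/d+2J+1=O(t\kappa).$$
Since $(b_1-\xi b_j)^\top x_n=x_{jn}(r_{jn}-\xi)$, each has the sign pattern of $b_1$ on $S$. We claim that their activation rows generate
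$$\mathcal F_1=\{v\in\mathbb R^N:\ \text{for some }u,\ v_n=a(x_{1n})u^\top x_n\text{ for all }n\in S\}.$$

The row of $b_1$ gives the required values on $S$, so it suffices to generate every vector supported on $T$. The rows of two consecutive cuts for index $j$ differ exactly at the samples whose ratio lies between the cuts. These samples belong to $T_3\cup\dots\cup T_j$, and at most $d$ of them belong to $T_j$.

Any $d$ inputs are almost surely linearly independent. The difference of the two rows therefore generates vectors with arbitrary values on those samples of $T_j$, with all other nonzero entries in earlier sets $T_{j'}$. Induction on $j$ proves the claim.

Now place two units in the cell of each special vector. This is possible because $2K\le\kappa\le m$. Place all other units anywhere in
$$\mathcal C_0=\{w:\operatorname{sign}(w^\top x_n)=\operatorname{sign}(x_{1n})\text{ for all }n\in S\}.$$
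Every resulting region has feature space $\mathcal F_1$. By Lemma 2(b), each contains a DLM, and all these DLMs have the same output $\hat y$, the projection of $y$ onto $\mathcal F_1$.

**Step 3: volume.** A special vector $w$ satisfies $\|w\|\le2$ and $|w^\top x_n|\ge N^{-6}/2$ for all $n$. Its cell thus contains the ball of radius $N^{-7}$ around it, and has measure at least $N^{-8d}$.

To bound $\gamma(\mathcal C_0)$, write $w=(w_1,w')$ and $x_n=(x_{1n},x_n')$. We have $w\in\mathcal C_0$ if $w_1>\sqrt d$ and $\max_n|w'^\top x_n'|\le t\sqrt d$. The first event has probability at least $e^{-d}$. The second has probability at least $1/2$ under $w'\sim\mathcal N(0,\sigma^2\mathrm{Id})$, where $\sigma=t/(4\sqrt{\log N})$. The standard Gaussian density is at least $\sigma^{d-1}$ times the density of this law. Hence $\gamma(\mathcal C_0)\ge\frac12e^{-d}\sigma^{d-1}$.

The regions of Step 2 therefore have total volume at least
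$$N^{-16Kd}\,\gamma(\mathcal C_0)^m\ \ge\ \exp\big(-o(\Lambda)-(1+o(1))\Psi(m)\big).$$

**Step 4: classification error.** Repeat the construction with $b_2$ in place of $b_1$. We show that, for every allowed $y$, at least one of the two constructions has high error. Define
$$C_i(u)=\{x:a(b_i^\top x)\,u^\top x>1/2\}.$$
On all but $o(N)$ samples, the two constructions predict the indicators of $C_1(u)$ and $C_2(u')$, for some $u$ and $u'$.

These vectors are bounded. For $u\ne0$, the set $\{x:b_1^\top x>1,\ |u^\top x|>0.1\|u\|\}$ has measure greater than $0.07$. By Fact 11 it contains at least $0.05N$ samples, uniformly in $u$. These samples lie in $S$, and $\hat y_n=u^\top x_n$ on them. Since $\|\hat y\|^2\le\|y\|^2\le N$, we get $\|u\|\le50$. The same bound holds for $u'$.

**Lemma 16.** *There is $c=c(p,\rho)>0$ such that, if $\|u\|,\|u'\|\le50$ and $\gamma(C_1(u))\ge p/2$, then $\gamma(C_1(u)\triangle C_2(u'))\ge c$.*

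Let $\epsilon_0=\min(p,c)/2$. If both constructions had $\mathrm{MCE}\le\epsilon<\epsilon_0$, Fact 11 would give
$$\gamma(C_1(u))\ge p-\epsilon-o(1),\qquad\gamma(C_1(u)\triangle C_2(u'))\le2\epsilon+o(1).$$
This contradicts Lemma 16.

If $\rho=0$, use the directions $b_1$ and $-b_1$ instead. Each positive sample in $S$ receives output zero in one of the two constructions, so one of them has $\mathrm{MCE}\ge p/2-o(1)$. ∎

## D. Global minima, lower bound: Proof of Theorem 7

Let $k=\lceil\kappa\rceil+\lceil\kappa/\log N\rceil$, so that $2k\le m$. Let $W_1$ be the first $k$ rows of a Gaussian $W$, and let $A=a(W_1X)$. We first show that $\mathcal F(A)=\mathbb R^N$ with probability $1-o(1)$ over $(W_1,X)$. This parallels the argument for uniformly random $A$ in [8].

By Fact 12(b), with probability $1-o(1)$ the condition number of $W_1$ is $\chi=1+O(N^{-\eta})$. Fix such a $W_1$. The density of $W_1x$ is at most $\chi^k$ times an isotropic Gaussian density, so each value of $a(W_1x)$ has probability at most $\chi^k2^{-k}$.

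Split the samples into $d$ groups of size at most $\lceil\kappa\rceil$. By Fact 10(b), a column of $A$ lies in the span of the earlier columns of its group with probability at most
$$\chi^k2^{\lceil\kappa\rceil-k}=o(1/N).$$
So with probability $1-o(1)$ the columns within each group are linearly independent.

For any fixed $A$ with this property, the matrix $A\circ X$ has rank $N$ when $x_n=b_i$ for all $n$ in the $i$-th group. Some $N\times N$ minor is therefore a nonzero polynomial in $X$. Almost surely, $\mathcal F(A)=\mathbb R^N$ for all of these finitely many $A$.

By Markov's inequality, w.h.p. the regions of $k$ units with full feature space have volumes $v_1,\dots,v_L$ summing to at least $1/2$. By Fact 10(a), $L\le(e\kappa)^{kd}$. If the first $k$ units and the next $k$ units fall in the same such region, Lemma 2(b) gives $W\in\mathcal G$. By Cauchy–Schwarz,
$$\mathcal V(\mathcal G)\ge\sum_lv_l^2\ge\tfrac14(e\kappa)^{-kd}=\exp(-(1+o(1))\Lambda).\qquad∎$$

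## E. Global minima, upper bound: Proof of Theorem 8

An added unit can be given output weight zero, so $\mathcal V(\mathcal G)$ and $\mathcal V(\mathcal G^+)$ are nondecreasing in $m$. We may therefore take $m=\lfloor\kappa\log N\rfloor$. Then $m=o(d)$ and $m^2\log N=o(N)$. Regions are invariant under positive rescaling of rows, so we take the rows of $W$ uniform on the unit sphere. Set
$$\theta=\frac{20\log N}\kappa,\qquad s=\frac{\kappa^{-1/4}}{2\log^2N},\qquad\beta=2\theta\log^2N,\qquad q=\frac{9\beta\sqrt m}s=\kappa^{-1/4+o(1)}.$$

**Step 1: cells are narrow.** Let $\mathcal E$ be the event that $\|x_n\|\le2\sqrt d$ for all $n$, and that any two unit vectors in a common cell are within distance $\theta$. Bounds of this type are standard [7].

Two unit vectors at distance greater than $\theta$ disagree in sign on a set of measure greater than $\theta/\pi$. Such sets have at most $(2e\kappa)^{2d}$ traces on $2N$ points. Fact 11(b) therefore gives $\mathbb P(\mathcal E)=1-o(1)$.

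**Step 2: most units are well conditioned.** In this section and in section I, the subscripts $I$ and $R$ select rows.

**Lemma 17.** *Except with probability $\exp(-(p/16-o(1))\Lambda)$, there is a partition $[m]=I\cup R$ with $|R|\le(p/4+o(1))\kappa$ and $W_IW_I^\top\succeq s^2\mathrm{Id}$.*

Until the end of Step 5, fix such a $W$ and such a partition. Let $\Pi$ be the orthogonal projector onto the row space of $W$, and define
$$x^\perp=x-\Pi x,\qquad D=sW_I^\top(W_IW_I^\top)^{-1}.$$
Then $\|D\|\le1$, $W_ID=s\,\mathrm{Id}$ and $\Pi D=D$.

**Step 3: a fresh sample is rarely fitted.** Call $U\in\mathbb R^{m\times d}$ *admissible* if $U\Pi=U$ and $\|U-W\|_F\le\theta\sqrt m$. Since $\theta\sqrt m\le s/2$, the square matrix $M=U_ID$ then satisfies $\|M^{-1}\|\le2/s$. Let
$$\mathcal H=\{h\in\mathbb R^I:\ W_RDh=0,\ U_RDh=0\}.$$
Let $Q$ be the orthogonal projector of $\mathbb R^m$ onto $M\mathcal H\subset\mathbb R^I\subset\mathbb R^m$. Then $\dim\ker Q\le3|R|$.

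For $z\in\mathbb R^m$, define
$$v(x)=\operatorname{diag}(z)\,a(Wx),\qquad\lambda(x)=\big(\|Qv(x)\|^2+N^{-2}\big)^{1/2}.$$
For $\hat E\in\mathbb R^{m\times d}$, define
$$B(z,U,\hat E)=\big\{x:\ |v(x)^\top(U+\hat E)x-1|\le\beta\lambda(x)\big\}.$$

**Lemma 18.** *If $U$ is admissible and $\hat E\Pi=0$, then $\gamma(B(z,U,\hat E))\le q$ for every $z$.*

**Step 4: compressing an interpolant.**

**Lemma 19.** *Let $(\psi_n)_{n\in P}$ be finitely many vectors in a Euclidean space, all within distance $b$ of one subspace of dimension at most $k$. For every vector $E$ and integer $\ell\ge1$, there is $T\subset P$ with $|T|\le k+2\ell$ such that $(\psi_n)_{n\in T}$ are linearly independent and the projection $\hat E$ of $E$ onto their span satisfies*
$$|\langle\psi_n,E-\hat E\rangle|\le(k+\ell)\,\ell^{-3/2}\,b\,\|E\|\qquad\text{for all }n\in P.$$

Suppose that $\mathcal E$ holds and $W\in\mathcal G^+$. Then some $(W^*,z)$, with $W^*$ in the region of $W$, outputs 1 on a set $P$ of at least $pN$ samples. After rescaling, the rows of $W^*$ are unit vectors, so $\|W^*-W\|_F\le\theta\sqrt m$.

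Put $U=W^*\Pi$ and $E=W^*-U$. Then $U$ is admissible, $\|E\|_F\le\theta\sqrt m$, and
$$v(x_n)^\top Ux_n+v(x_n)^\top Ex_n^\perp=1\qquad(n\in P).\tag{E.1}$$

Apply Lemma 19, with the Frobenius inner product, to the matrices
$$\psi_n=v(x_n)(x_n^\perp)^\top/\lambda(x_n).$$
They lie within distance $b=2\sqrt d$ of the space of matrices whose columns are in $\ker Q$. That space has dimension at most $k=3|R|d$. Take $\ell=\lceil N/\log N\rceil$. Since $k+\ell\le N$ and $md\le N\log N$, the bound in Lemma 19 is at most
$$\frac{k+\ell}\ell\cdot2\theta\sqrt{\frac{md}\ell}\le\beta.$$
Together with (E.1), this gives $\hat E\Pi=0$ and
$$x_n\in B(z,U,\hat E)\qquad\text{for all }n\in P.\tag{E.2}$$

Moreover, $\hat E$ is determined by $z$, $U$ and $X_T$ alone. It is the unique matrix in the span of $\{v(x_n)(x_n^\perp)^\top:n\in T\}$ that satisfies $v(x_n)^\top(U+\hat E)x_n=1$ for all $n\in T$.

**Step 5: the union bound.** We now argue as in sample compression [3]. The set $P\setminus T$ contains a subset $P'$ of size
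$$n_0=\lceil pN\rceil-k-2\ell\ \ge\ (p/4-o(1))N.$$
Fix the disjoint sets $T$ and $P'$, in one of at most $3^N$ ways, and condition on $X_T$.

Let $\mathcal B$ be the class of sets $B(z,U,\hat E(z,U,X_T))$. Here $U$ is admissible, and $z$ is any vector for which the spanning matrices in Step 4 are linearly independent. This class does not depend on $X_{P'}$. By Lemma 18, each member has measure at most $q$.

A member is specified by at most $3m^2$ real parameters: the entries of $z$, the coefficients of the rows of $U$ in the rows of $W$, and the entries of $Q$. By Cramer's rule, $\hat E$ is a rational function of these parameters of degree $O(N)$. For fixed $x$, squaring and clearing denominators turns membership into one polynomial inequality of degree $O(N)$. By Fact 10(c), $\mathcal B$ has at most $N^{O(m^2)}=e^{o(N)}$ traces on any $N^2$ points.

**Lemma 20.** *Suppose each member of a class has measure at most $q\le1$, and the class has at most $\tau$ traces on any $n+\lceil n/q\rceil$ points. Then the probability that some member contains all of $n$ independent samples is at most $2\tau(5q)^n$.*

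Since $n_0+\lceil n_0/q\rceil\le N^2$, equation (E.2) and Lemma 20 give
$$\mathbb P_X(\mathcal E\text{ and }W\in\mathcal G^+)\le3^Ne^{o(N)}(5q)^{n_0}\le\exp(-(p/16-o(1))\Lambda).$$

Finally, average over $W$ and add the failure probability of Lemma 17. This yields
$$\mathbb E_X\big[\mathbf 1_{\mathcal E}\,\mathcal V(\mathcal G^+)\big]\le\exp(-(p/16-o(1))\Lambda).$$
Markov's inequality, with a factor $N$, completes the proof. ∎

## F. Volume ratio: Proof of Theorem 9

Work on the event that Theorems 5–8 hold. The function $g(m)=-\log\mathcal V(\mathcal G)$ is nonincreasing, with values in $[0,\infty]$. Define
$$d_1^c=m_c=\min\{m:\Psi(m)\ge g(m)\}.$$
Theorem 7 gives $\Psi(m_c)\le(1+o(1))\Lambda$, so $m_c\le\kappa\log N$. Theorem 8 then gives $\Psi(m_c)\ge g(m_c)\ge(p/16-o(1))\Lambda$. This proves (1.1).

(a) If $\kappa\le m\le(1-\delta)m_c$, then
$$g(m)\ge g(m_c-1)>\Psi(m_c-1)=(1-o(1))\Psi(m_c).$$
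Theorem 6 therefore gives
$$\log\mathcal V(\mathcal L_\epsilon)+g(m)\ge(\delta-o(1))\Psi(m_c)\ge\delta p\Lambda/20.$$

(b) If $m\ge(1+\delta)m_c$, then $g(m)\le\Psi(m_c)\le\Psi(m)/(1+\delta)$ and $\kappa/m=o(1)$. Theorem 5 gives
$$\log\mathcal V(\mathcal L_\epsilon)+g(m)\le-\Big(\frac\delta{1+\delta}-o(1)\Big)\Psi(m)\le-\frac\delta5\,md\log\log N.\qquad∎$$

# Part II. Proofs of technical results

## G. Lemmas used in section B

### G.1 Proof of Lemma 14

Fix $A$ and $S$. The condition $e\perp\mathcal F(A)$ reads $A_S\operatorname{diag}(e_S)X_S^\top=0$. For each $e_S$ with nonzero entries, it imposes $d\cdot\operatorname{rank}(A_S)$ independent linear conditions on $X_S$. The solutions $(e_S,X_S)$ thus form a manifold of dimension
$$|S|+d|S|-d\cdot\operatorname{rank}(A_S).$$
If $d\cdot\operatorname{rank}(A_S)>|S|$, its projection onto the coordinates $X_S$ has measure zero. A countable union over $A$ and $S$ finishes the proof. ∎

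### G.2 Proof of Lemma 15

The scale $1/\sqrt{\log N}$ is familiar from volume estimates for random polytopes [4]. Here we need a bound that is uniform over subsets and signs.

Let $J=\lfloor\sqrt\kappa\rfloor$ and $\zeta=C/\sqrt{\log N}$. Suppose a cell of $X_S$ contains $J$ unit vectors $u_j$ that are pairwise at least $\zeta$ apart. The set on which the $u_j^\top x$ are all positive or all negative contains every sample of $S$. By Fact 12(a), its measure is at most $2\exp(-c\zeta^2\log J)\le\epsilon/2$ when $C$ is large. By Fact 11, w.h.p. no such set contains $\epsilon N$ samples.

Hence the unit vectors of every such cell are covered by fewer than $J$ balls of radius $\zeta$. Each ball cuts out a cap of normalized area at most $\zeta^{d-1}$, by monotonicity of surface area for convex bodies. ∎

## H. Lemma used in section C: Proof of Lemma 16

After a rotation fixing $b_1$ and $b_2$, we may assume $d=4$. Both measures in the statement are continuous in $(u,u')$, because the level sets at $1/2$ are null. By compactness, it suffices to show that if $C_1(u)$ and $C_2(u')$ agree up to a null set, then both are null.

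Consider the positively homogeneous functions
$$h(x)=\big(a(b_1^\top x)u^\top x\big)_+,\qquad h'(x)=\big(a(b_2^\top x)u'^\top x\big)_+.$$
If their superlevel sets at $1/2$ agree almost everywhere, then by scaling $h=h'$ almost everywhere. By continuity, they are equal wherever the first two coordinates are nonzero.

The function $h'$ is continuous across the hyperplane $b_1^\perp$ at points where $b_2^\top x\ne0$. Comparing the one-sided limits of $h$ gives $(u^\top x)_+=(\rho u^\top x)_+$ on $b_1^\perp$. Since $\rho\ne1$, this forces $u^\top x\le0$ on that hyperplane, and hence $u^\top x=0$ there.

Thus $h$ depends only on the first coordinate. By symmetry, $h'$ depends only on the second. Both are therefore almost everywhere constant, and homogeneity makes that constant zero. ∎

## I. Lemmas used in section E

### I.1 Proof of Lemma 17

By Gram–Schmidt, $\det(WW^\top)$ is a product of independent $\mathrm{Beta}(\alpha_1,\alpha_2)$ variables, with $\alpha_1=(d-i+1)/2$ and $\alpha_2=(i-1)/2$ for $i=2,\dots,m$. Put $\nu=(d-m-3)/2$, so that $\alpha_1-\nu\ge2$. The moment of order $-\nu$ of each factor is
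$$\frac{\Gamma(\alpha_1-\nu)}{\Gamma(\alpha_1+\alpha_2-\nu)}\cdot\frac{\Gamma(\alpha_1+\alpha_2)}{\Gamma(\alpha_1)}\le1\cdot d^m.$$
Hence $\mathbb E\det(WW^\top)^{-\nu}\le d^{m^2}=e^{o(N)}$.

Let $r=\lceil p\kappa/4\rceil$, and suppose that $r$ eigenvalues of $WW^\top$ are at most $\kappa^{-1/2}$. The trace is $m$, so the arithmetic–geometric mean inequality gives
$$\det(WW^\top)\le\kappa^{-r/2}\Big(\frac m{m-r}\Big)^{m-r}\le(e\kappa^{-1/2})^r.$$
By Markov's inequality, this has probability at most
$$e^{o(N)}(e\kappa^{-1/2})^{r\nu}=\exp(-(p/16-o(1))\Lambda).$$

Otherwise, $W$ has $m_0\ge m-r$ singular values above $\kappa^{-1/4}$. Let the columns of $Y$ be the corresponding left singular vectors, so that $\|W^\top c\|\ge\kappa^{-1/4}\|Y^\top c\|$ for all $c$. Apply Fact 13 with $\delta=1/\log^2N$. The resulting set $I$ satisfies $W_IW_I^\top\succeq s^2\mathrm{Id}$, and its complement has size at most $r+2\delta m+1=(p/4+o(1))\kappa$. ∎

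### I.2 Proof of Lemma 18

Write $F(x)=v(x)^\top(U+\hat E)x$. A point of $B(z,U,\hat E)$ satisfies at least one of
$$\text{(i)}\ \ |F(x)-1|\le2\beta/N,\qquad\text{(ii)}\ \ Qv(x)\ne0\ \text{ and }\ |F(x)-1|\le2\beta\|Qv(x)\|.$$

**Event (i).** The function $F$ is positively homogeneous. Given the direction of $x$, event (i) confines $\log\|x\|$ to an interval of length at most $6\beta/N$. By Stirling's bound, the density of $\log\|x\|$ is at most $\sqrt d$. So (i) has probability at most $6\beta\sqrt d/N\le\beta\sqrt m/s$.

**Event (ii).** Since $\|D\|\le1$, we can write $x=x^\circ+Dg$. Here $g$ is standard Gaussian in $\mathbb R^I$ and independent of $x^\circ\sim\mathcal N(0,\mathrm{Id}-DD^\top)$.

Condition on $x^\circ$, and put $\mu=W_Ix^\circ/s$, so that $W_Ix=s(\mu+g)$. For $\sigma\in\{\pm1\}^I$, define the shifted orthant
$$O_\sigma=\{g:\ \sigma_i(\mu_i+g_i)>0\text{ for all }i\in I\}.$$
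On $O_\sigma$ the vector $v_I$ is constant. So is $Qv$, because the range of $Q$ lies in $\mathbb R^I$. If $Qv\ne0$ there, define the unit vector
$$h=h(\sigma)=\frac{M^{-1}Qv}{\|M^{-1}Qv\|}\in\mathcal H.$$

Move $g$ in direction $h$ inside $O_\sigma$. The vectors $W_Rx$ and $U_Rx$ stay fixed because $h\in\mathcal H$, and $\hat Ex$ stays fixed because $\hat ED=0$. Thus all of $v$ is constant along this line, and $F$ is affine with slope
$$v_I^\top Mh=\frac{\|Qv\|^2}{\|M^{-1}Qv\|}\ge\frac s2\|Qv\|.$$
On each such line, event (ii) therefore occupies an interval of length at most $8\beta/s$ within $O_\sigma$.

Let $\varphi$ be the density of $g$. Its supremum on an interval is at most half the sum of its endpoint values and its total variation on that interval. Integrating this bound over all lines parallel to $h$ gives
$$\mathbb P\big(g\in O_\sigma,\ \text{(ii)}\mid x^\circ\big)\le\frac{4\beta}s\left[\int_{O_\sigma}|h^\top g|\,\varphi(g)\,dg+\gamma(O_\sigma)\sum_{i\in I}|h_i|\frac{\phi(\mu_i)}{\Phi(\sigma_i\mu_i)}\right].$$
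The second term comes from the endpoints. The integral of $\varphi$ over the $i$-th facet of $O_\sigma$ is $\gamma(O_\sigma)\phi(\mu_i)/\Phi(\sigma_i\mu_i)$, and projection onto $h^\perp$ multiplies it by $|h_i|$.

Now sum over $\sigma$. The first terms in the bracket add up to at most $\mathbb E\|g\|\le\sqrt m$. The second terms add up to at most
$$\sum_\sigma\gamma(O_\sigma)\Big(\sum_i\frac{\phi(\mu_i)^2}{\Phi(\sigma_i\mu_i)^2}\Big)^{1/2}\overset{(1)}{\le}\Big(\sum_i\frac{\phi(\mu_i)^2}{\Phi(\mu_i)\Phi(-\mu_i)}\Big)^{1/2}\overset{(2)}{\le}\sqrt m,$$
where the left side uses $\|h\|=1$, and:

1. is Jensen's inequality;
2. is Cauchy–Schwarz applied to $\phi(\mu_i)=\operatorname{Cov}(g_i,\mathbf 1\{g_i>-\mu_i\})$.

Event (ii) thus has probability at most $8\beta\sqrt m/s$. Adding the bound for (i) gives $q$. ∎

### I.3 Proof of Lemma 19

Put $t=k+\ell$. If the $\psi_n$ span a space of dimension less than $t$, let $T$ index a basis of that space, and the claim is immediate.

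Otherwise, following the maximal-volume principle [5], choose $T_0$ of size $t$ whose Gram matrix $G$ has the largest determinant. The chosen vectors are within distance $b$ of a subspace of dimension at most $k$, so the $\ell$ smallest eigenvalues of $G$ sum to at most $tb^2$. Hence $\operatorname{tr}G^{-1}\ge\ell^2/(tb^2)$.

The $i$-th diagonal entry of $G^{-1}$ is the inverse squared distance from $\psi_i$ to the span of the other chosen vectors. For some $i\in T_0$, this distance is therefore at most $\Delta=tb/\ell$. Replacing $\psi_i$ by any $\psi_n$ cannot increase the determinant. So every $\psi_n$ is within distance $\Delta$ of the span of $(\psi_j)_{j\in T_0}$.

Start from $T=T_0$. As long as some $n$ satisfies $|\langle\psi_n,E-\hat E\rangle|>\Delta\|E\|/\sqrt\ell$, add it to $T$ and update $\hat E$. The added vector lies outside the current span, because $E-\hat E$ is orthogonal to that span. Each step decreases $\|E-\hat E\|^2$ by
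$$\frac{\langle\psi_n,E-\hat E\rangle^2}{\operatorname{dist}(\psi_n,\operatorname{span}(\psi_j)_{j\in T})^2}>\frac{\|E\|^2}\ell.$$
The process therefore stops after fewer than $\ell$ steps. ∎

### I.4 Proof of Lemma 20

We use the ghost-sample argument of [17], with a larger second sample. Draw $n'=\lceil n/q\rceil\le2n/q$ further independent points.

Suppose some member of the class contains the first $n$ points, and fix one such member. By Markov's inequality, with probability at least $1/2$ it contains at most $4n$ of the new points. Hence the probability to be bounded is at most twice the probability that some trace of size at most $5n$, on all $n+n'$ points, contains the first $n$.

Condition on the unordered set of all $n+n'$ points. The first $n$ form a uniformly random subset, which lies in a given trace of size at most $5n$ with probability at most
$$\Big(\frac{5n}{n+n'}\Big)^n\le(5q)^n.$$
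There are at most $\tau$ traces, which gives the bound $2\tau(5q)^n$. ∎
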